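# A SHORT PROOF OF MONOTONE CONVERGENCE FOR TWO QUASICOMPLEMENTARITY ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Zan and Zeng proved monotone convergence of a sequential algorithm (SCP) and a parallel Schwarz algorithm (SA) for the problem $\min\{Au-f,\,u-Bu\}=0$ in $R^n$. Here $A$ is continuous, strictly T-monotone and coercive, and $B$ is continuous, order-preserving and bounded above. SCP starts from a bound on the range of its iteration map, and SA from a subsolution. We give a shorter, self-contained proof of both theorems under the same assumptions. It includes the unique solvability of all subproblems, applies T-monotonicity once, and needs no existence theorem for variational inequalities.

*Key words:* Quasicomplementarity problem, Schwarz algorithm, Monotone convergence, Subsolution, Perron's method.

## 1. Introduction

Let $A,B:R^n\to R^n$ and $f\in R^n$. The quasicomplementarity problem asks for $u\in R^n$ with

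$$\min\{Au-f,\ u-Bu\}=0. \tag{1}$$

For constant $B$ this is a complementarity problem (CP). Inequalities, minima and maxima of vectors are componentwise, and monotonicity of sequences is non-strict. We write $N=\{1,\dots,n\}$, $e=(1,\dots,1)$, and $e_j$ for the $j$th unit vector. The norm is Euclidean.

The assumptions throughout are those of Zhou, Zan and Zeng [7].

**(H1)** $A$ is continuous and strictly T-monotone: $(Av-Aw,\,(v-w)^+)>0$ whenever $v\not\le w$, where $v^+=\max\{v,0\}$.

**(H2)** $B$ is continuous, $v\le w$ implies $Bv\le Bw$, and there is $b\in R^n$ with $Bv\le b$ for all $v$.

**(H3)** Either

$$(Av,\,v-b)/\|v\|\to+\infty\qquad(\|v\|\to\infty), \tag{2}$$

or, for some $\alpha>0$,

$$(Av-Aw,\,v-w)\ge\alpha\|v-w\|^2,\qquad\forall v,w\in R^n. \tag{3}$$

We reprove Theorems 1 and 2 of [7], keeping their numbers. The second concerns the Schwarz algorithm, and the only earlier proof of it known to us is the original one. The argument in [7] quotes an existence theorem for coercive variational inequalities and a lemma of [8]. It makes three T-monotonicity estimates, each with its own splitting of the index set. It also constructs a greatest subsolution, and uses a further case analysis to show that the iterates remain subsolutions.

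Here T-monotonicity is transferred, once, to the residual of the CP. We then solve each subproblem by maximizing the sum of the coordinates over the subsolutions that lie above the current iterate and agree with it outside the block. This one step shows that the block solution exists, lies above the iterate, and is again a subsolution. It replaces both the quoted existence theorem and the case analysis of the Schwarz step. The only facts we take from analysis are that a continuous function attains its maximum on a compact set and that bounded monotone sequences converge.

The ingredients are classical, and our contribution is to use them to shorten the proof. The construction by maximal subsolutions is Perron's method [4], and Tamir [6] gave the related least-element theory for nonlinear CP. Lemma 1 expresses the properties of Rheinboldt's M-functions [5]; its part (b), for $A$ itself, is the lemma quoted from [8]. Treating an obstacle problem as a single monotone equation is familiar from difference schemes (see [3]). The sequential iteration goes back to Bensoussan and Lions [2]; for its relation to extremal solutions see also [1].

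## 2. Subsolutions of CP

For $v,c\in R^n$ put

$$G(v,c)=\min\{Av-f,\ v-c\},\qquad K(c)=\{v\in R^n:\ G(v,c)\le0\}.$$

Thus (1) reads $G(u,Bu)=0$. The map $G$ is continuous, and is nonincreasing in $c$. Hence $K(c)$ is closed, and

$$c\in K(c),\qquad K(c)\subset K(c')\quad\text{for }c\le c'. \tag{4}$$

**Lemma 1.** *Assume (H1), and let $v,w,c\in R^n$.*

*(a) If $v\not\le w$, there is $j$ with $v_j>w_j$ and $G_j(v,c)>G_j(w,c)$.*

*(b) If $v\le w$ and $v_j=w_j$, then $G_j(w,c)\le G_j(v,c)$.*

*(c) If $v,w\in K(c)$, then $\max\{v,w\}\in K(c)$.*

*Proof.* (a) Some term of the positive sum $(Av-Aw,(v-w)^+)$ is positive. For its index $j$ we have $v_j>w_j$ and $(Av)_j>(Aw)_j$. So both entries of the minimum defining $G_j$ are strictly larger at $v$ than at $w$.

(b) For $t>0$ the vector $v+te_j$ exceeds $w$ in coordinate $j$ only. By (a), $G_j(v+te_j,c)>G_j(w,c)$. Let $t\to0$.

(c) The maximum lies above $v$ and $w$, and in each coordinate it equals one of them. Apply (b). $\square$

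**Lemma 2.** *Assume (H1) and (H3). Then $D=\{z\in R^n:(Az-f,\,z-b)\le0\}$ is bounded, and $K(b)$ is bounded above. In case (3), every $z\in D$ satisfies $\|z\|\le\beta:=\|b\|+\alpha^{-1}\|f-Ab\|$.*

*Proof.* For $z\in D$ we have $(Az,z-b)\le\|f\|(\|z\|+\|b\|)$, so (2) makes $D$ bounded. In case (3),

$$\alpha\|z-b\|^2\le(Az-Ab,\,z-b)\le(f-Ab,\,z-b),$$

which gives $\|z\|\le\beta$.

Let $v\in K(b)$. By (4) and Lemma 1(c), $z=\max\{v,b\}\in K(b)$. Thus $z\ge b$, and $(Az-f)_j\le0$ wherever $z_j>b_j$. Hence $v\le z$ with $z\in D$. $\square$

**Lemma 3.** *Assume (H1) and (H3). Let $c\le b$, $u\in K(c)$ and $I\subset N$. Then the problem*

$$G_j(y,c)=0\quad(j\in I),\qquad y_j=u_j\quad(j\notin I) \tag{5}$$

*has exactly one solution $y\in R^n$. Moreover $y\ge u$ and $y\in K(c)$.*

*Proof.* The set

$$M=\{v\in K(c):\ v\ge u,\ \ v_j=u_j\text{ for }j\notin I\}$$

contains $u$, and it is compact by (4) and Lemma 2. Choose $y\in M$ with the largest sum of coordinates.

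Suppose $G_j(y,c)<0$ for some $j\in I$. For small $t>0$ we have $G_j(y+te_j,c)<0$ by continuity. For $l\ne j$, Lemma 1(b) gives $G_l(y+te_j,c)\le G_l(y,c)\le0$. So $y+te_j\in M$, contrary to the choice of $y$. Therefore $y$ solves (5).

If two solutions satisfied $y\not\le y'$, Lemma 1(a) would give $j$ with $y_j>y'_j$ and $G_j(y,c)>G_j(y',c)$. The first inequality forces $j\in I$, and then the second reads $0>0$. This proves uniqueness. $\square$

## 3. The Sequential CP Algorithm

**Algorithm SCP** ([7])

$1^0$. Choose $u^0\in R^n$ and set $k=0$.

$2^0$. Determine $u^{k+1}$ from

$$\min\{Au^{k+1}-f,\ u^{k+1}-Bu^k\}=0. \tag{6}$$

$3^0$. Increase $k$ by one and return to $2^0$.

Lemma 3 with $I=N$ and $u=c=Bx$ shows that $G(y,Bx)=0$ has a unique solution $y=Fx$ for every $x\in R^n$. So the algorithm is well defined, and $u^{k+1}=Fu^k$.

**Theorem 1.** *Assume (H1)–(H3). Then the range of $F$ is bounded. If $u^0$ is an upper (lower) bound of this range, the iterates of SCP decrease (increase) to a solution of (1). In particular, (1) is solvable. In case (3) one may take $u^0=\beta e$ (respectively $u^0=-\beta e$).*

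*Proof.* For $y=Fx$ we have $Ay-f\ge0$ and $(Ay-f,\,y-Bx)=0$. Hence

$$(Ay-f,\,y-b)=(Ay-f,\,Bx-b)\le0.$$

So the range of $F$ lies in $D$, and Lemma 2 gives the stated bounds.

If $x\le x'$, then $G(Fx,Bx')\le G(Fx,Bx)=0=G(Fx',Bx')$, and so $Fx\le Fx'$ by Lemma 1(a). The inequality $u^1\le u^0$ (or $u^1\ge u^0$) therefore passes to all consecutive iterates. The sequence is monotone and bounded, and its limit solves (1) by continuity in (6). $\square$

**Remark 1.** Every solution of (1) is a fixed point of the order-preserving map $F$. By induction it lies below all the decreasing iterates and above all the increasing ones. The two limits are thus the greatest and the least solution.

## 4. The Schwarz Algorithm

As in [7], let $S_2=\{v\in R^n:\ v\in K(Bv)\}$ be the set of subsolutions of (1).

**Algorithm SA** ([7])

$1^0$. Choose sets $N_1,\dots,N_m$, possibly overlapping, with union $N$. Choose $u^0\in S_2$ and set $k=0$.

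$2^0$. For $i=1,\dots,m$, in parallel, determine $u^{k,i}$ from

$$\min\{Au^{k,i}-f,\ u^{k,i}-Bu^k\}_j=0\quad(j\in N_i),\qquad u^{k,i}_j=u^k_j\quad(j\notin N_i). \tag{7}$$

$3^0$. Put $u^{k+1}=\max\{u^{k,1},\dots,u^{k,m}\}$.

$4^0$. Increase $k$ by one and return to $2^0$.

**Theorem 2.** *Assume (H1)–(H3), and let $u^0\in S_2$. Then every subproblem (7) has a unique solution, and the iterates of SA lie in $S_2$ and increase to a solution of (1).*

*Proof.* Suppose $u^k\in S_2$. Lemma 3 with $u=u^k$, $c=Bu^k$ and $I=N_i$ gives a unique $u^{k,i}$, which belongs to $K(Bu^k)$ and satisfies

$$u^k\le u^{k,i}\le u^{k+1}. \tag{8}$$

Then $Bu^k\le Bu^{k+1}$, so Lemma 1(c) and (4) give

$$u^{k+1}\in K(Bu^k)\subset K(Bu^{k+1}).$$

By induction the sequence is well defined, increasing and contained in $S_2$. Since $S_2\subset K(b)$, it is bounded above by Lemma 2, and so it has a limit $u^*$. By (8), $u^{k,i}\to u^*$ for each $i$. Continuity in (7) gives $G_j(u^*,Bu^*)=0$ for all $j\in N_1\cup\dots\cup N_m=N$. $\square$

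**Remark 2.** The limit is the least solution of (1) above $u^0$, so it does not depend on the decomposition. Indeed, let $w\ge u^k$ be a solution. If $u^{k,i}\not\le w$, the index $j$ given by Lemma 1(a) lies in $N_i$, and

$$0=G_j(u^{k,i},Bu^k)>G_j(w,Bu^k)\ge G_j(w,Bw)=0,$$

a contradiction. Hence $u^{k+1}\le w$, and the claim follows by induction.

**Remark 3.** Remark 4 of [7] mentions starting from a supersolution, that is, from $u^0$ with $G(u^0,Bu^0)\ge0$. The same proof covers this case, provided the maximum in $3^0$ is replaced by a minimum.

The set $L(c)=\{v:G(v,c)\ge0\}$ is closed, is bounded below by $c$, and is closed under minima by Lemma 1(b). In the proof of Lemma 3, use the vectors of $L(c)$ below $u$ and minimize the sum of the coordinates. This gives $u^{k+1}\le u^{k,i}\le u^k$ and $u^{k+1}\in L(Bu^k)\subset L(Bu^{k+1})$. By Lemma 1(a), $u^k\ge Fu^k\in D$. So the iterates are bounded below, and they decrease to a solution as before.

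The change in $3^0$ is needed: with the maximum and two disjoint blocks, the iteration stays at any initial supersolution.
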